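# The Rate–Distortion Function of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory cost of long-context inference depends on how far a key–value cache can be compressed. For Gaussian keys, values, and queries, we determine the exact limiting trade-off between stored bits and attention error, at every rate, when the context length lies between consecutive powers of the head width. The lower bound holds for arbitrary encoders and decoders. A matching code keeps a polynomial summary of the context, evicts some tokens, and quantizes the rest. The formula gives a threshold for eviction, a rule for dividing bits between keys and values, and the exact loss from encoding tokens separately. It also gives the rate–distortion function of random two-layer networks.

## 1 Introduction

A Transformer (Vaswani et al., 2017) generates text by reading a cache with one key and one value for every earlier token. Three methods are widely used to shrink this cache. Quantization lowers the precision of its entries (Liu et al., 2024), eviction removes tokens (Zhang et al., 2023), and linear attention replaces tokens by a running sum of features (Katharopoulos et al., 2020). Judging these methods requires knowing the least attention error that any description of a given length can achieve.

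Exact answers are known for linear and bilinear maps. Gao et al. (2019) pose the problem of finding the rate–distortion function of a neural network and solve it for linear models. Ordentlich and Polyanskiy (2024) find it for the product of two separately encoded Gaussian matrices. For softmax attention, existing lower bounds either give orders of magnitude or concern the reconstruction of individual vectors. To our knowledge, the optimal trade-off has remained open even for a Gaussian cache.

The difficulty is that a decoder needs only the function that the cache computes. An encoder may merge tokens, invent new ones, or store statistics that belong to no single token. The error is also nonlinear in the keys, and at a finite rate it cannot be linearized.

We solve this problem for head width $d$, proportional value width, fixed inverse temperature, and context length $d^\ell\ll n\ll d^{\ell+1}$, where $\ell\ge0$ is any integer (Theorem 3.1). The proof compares two caches drawn from the posterior law given the stored message. Their small inner products contribute nothing in the limit. Their large inner products form a sparse pattern, whose information cost we bound by hypercontractivity. At the boundary scales $n\asymp d^k$, we obtain upper and lower bounds that do not match.

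The formula settles several allocation questions within this model (Section 5). Below a critical rate, an optimal code evicts tokens instead of lowering their precision. At equal widths, the signal-to-noise ratio of a stored key exceeds that of its value by a factor greater than $\ell+1$. Joint encoding also helps, although the tokens are independent. For example, at unit temperature and $d^2\ll n\ll d^3$, it saves $1.39$ bits per entry at high rate over every code that treats tokens separately.

### 1.1 Related Work

The closest result is that of Ordentlich and Polyanskiy (2024). Their formula for matrix multiplication has a phase transition near $0.906$ bits per entry, below which some coordinates should be dropped. Our eviction threshold has the same origin, a nonconvexity that is removed by time sharing. Their lower bound is nonasymptotic and uses bilinearity and separate encoders. Ours is asymptotic and allows a nonlinear map and a joint encoder. Isik et al. (2022) also connect rate–distortion theory with pruning, through a distortion measure on the weights.

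Worst-case memory bounds for attention are given by Haris and Onak (2025), Kochetkova et al. (2025), and Chen et al. (2026). Liberty et al. (2026) and Haverbeck et al. (2026) bound the number of key–value pairs that a summary must retain. These results cover far more general caches than ours, but they do not determine the limiting error at a given number of bits per entry.

Other analyses optimize within a family of codes. Zandieh et al. (2025) approach the Shannon bound for quantizing individual vectors. Laus et al. (2026) allocate bits under a white-noise model of quantization, and Zhang et al. (2026) treat eviction as a zero-bit allocation. Hariri et al. (2025) advocate giving more bits to keys than to values. Hybrids of a recurrent state and a small cache appear in Arora et al. (2024) and Dong et al. (2024). Our code combines these known ingredients. The main contribution is the proof that no other code improves on their best combination.

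Several tools come from neighboring subjects. Hayase et al. (2026) and Hayase and Karakida (2026) replace the softmax denominator by a constant in order to study attention through exponential features. We use a mean-square version of that reduction. The separation of polynomial degrees at the scales $d^k$ follows Ghorbani et al. (2021). Our information bound is related to the relaxed Wyner common information of Gastpar and Sula (2019). We derive it from Nelson's (1973) inequality by the entropy duality of Carlen and Cordero-Erausquin (2009).

## 2 Model and Assumptions

### 2.1 Attention and Codes

A cache $Z=(K,V)$ consists of keys $k_1,\dots,k_n\in\mathbb R^d$ and values $v_1,\dots,v_n\in\mathbb R^p$. Appendix A collects the notation. For inverse temperature $\beta>0$ and token weights $\omega_j\ge0$, define

$$
\operatorname{Att}(q)=\frac{\sum_j\omega_je^{\beta q\cdot k_j/\sqrt d}\,v_j}{\sum_j\omega_je^{\beta q\cdot k_j/\sqrt d}},
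\qquad F=\sqrt{n/p}\,\operatorname{Att}. \tag{2.1}
$$

Ordinary attention has $\omega_j=1$. Other weights represent a logit bias $\log\omega_j$, which makes some tokens more important than others. The scaling gives $F$ a norm of order one.

We also consider the two-layer network

$$
F(q)=\frac1{\sqrt{np}}\sum_j\omega_j\,\sigma(q\cdot k_j/\sqrt d)\,v_j, \tag{2.2}
$$

where $\sigma$ is continuous and $|\sigma(t)|\le Ce^{C|t|}$. Here $Z$ holds the weights of both layers. In the attention case, we set $\sigma(t)=e^{\beta t-\beta^2/2}$.

Let $\mathcal H$ be the space of functions $f:\mathbb R^d\to\mathbb R^p$ with $\|f\|^2=\mathbb E|f(q)|^2<\infty$, where $q\sim\mathcal N(0,I_d)$. A *code of rate $R$* consists of a measurable message $M=M(Z)$ with at most $e^{Rnd}$ values, and a function $\widehat F_M\in\mathcal H$ for each value. The optimal distortion is

$$
\mathcal D^{(d)}(R)=\inf_{\text{codes of rate }R}\mathbb E\|F-\widehat F_M\|^2 .
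$$

Neither the form of $\widehat F_M$ nor the cost of computing it is restricted. Shared randomness does not help, since one may fix its best realization.

A code is *tokenwise* if $M=(M_1,\dots,M_n)$, where $M_j$ depends only on $(k_j,v_j)$. Its decoder remains arbitrary. We write $\mathcal D^{(d)}_{\rm tok}(R)$ for the optimum over this class.

### 2.2 Assumptions

All entries of $K$ and $V$ are independent standard Gaussians. The weights are deterministic and satisfy

$$
\omega_{\max}\ge\omega_1\ge\dots\ge\omega_n\ge0,\qquad
\frac1n\sum_j\omega_j=1,\qquad
\frac1n\sum_j\delta_{\omega_j}\Rightarrow\mu .
$$

The ordering only labels the tokens. The quantities $\beta$, $\sigma$, $\omega_{\max}$, and $R>0$ are fixed, and limits are taken along

$$
d,n\to\infty,\qquad p/d\to\gamma\in(0,\infty).
$$

Rate $R$ then corresponds to $R/((1+\gamma)\log2)$ bits per cache entry.

## 3 The Rate–Distortion Function

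Expand $\sigma=\sum_{m\ge0}\hat\sigma_m\phi_m$ in the orthonormal Hermite polynomials, and put $\alpha_m=\hat\sigma_m^2$. For attention, $\alpha_m=\beta^{2m}/m!$. For an integer $\ell\ge-1$ and $a,b\in[0,1]$, set

$$
\kappa_\ell(a)=\sum_{m>\ell}\alpha_ma^m,\qquad
\rho(a,b)=\frac12\log\frac1{1-a}+\frac\gamma2\log\frac1{1-b}.
$$

Here $a$ and $b$ are the fractions of variance retained from a key and a value, and $\rho(a,b)$ is the rate needed to retain them. Define

$$
D_\ell(R)=\min_\pi\left\{\int\omega^2\big[\kappa_\ell(1)-\kappa_\ell(a)b\big]\,d\pi\;:\;\int\rho(a,b)\,d\pi\le R\right\}. \tag{3.1}
$$

The minimum runs over laws $\pi$ of $(\omega,a,b)\in[0,\omega_{\max}]\times[0,1]^2$ with first marginal $\mu$. It is attained by compactness and lower semicontinuity.

**Theorem 3.1.** *Let $F$ be given by (2.1) or (2.2), and let $\ell\ge0$ be an integer.*

1. *If $n/d^{\ell+1}\to0$, then $\liminf\mathcal D^{(d)}(R)\ge D_\ell(R)$.*
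2. *If $n/d^{\ell}\to\infty$, then $\limsup\mathcal D^{(d)}(R)\le D_\ell(R)$.*

*In particular, if $d^\ell\ll n\ll d^{\ell+1}$, then*

$$
\lim\mathcal D^{(d)}(R)=D_\ell(R)\qquad\text{for every }R>0 .
$$

**Theorem 3.2.** *For any growth of $n\to\infty$, $\lim\mathcal D^{(d)}_{\rm tok}(R)=D_{-1}(R)$.*

Section 4 proves Theorem 3.1, and Appendix B.4 completes the proof of Theorem 3.2. The lower bounds use only $H(M)\le Rnd$, so they also cover variable-length codes.

Theorem 3.1 divides the function into two parts. Degrees up to $\ell$ can be stored at vanishing rate. For the remaining degrees, no joint encoding improves on describing tokens one at a time.

**Table 1.** Reductions used for the lower bound.

| Step | Resulting object | Control used |
|---|---|---|
| Remove the normalizer | Sum of independent features | Mean-square error $o(1)$ |
| Draw two posterior samples | Sum over pairs of tokens | Exact identity |
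| Discard overlaps below $\delta$ | Sparse sum | Error $O(\sqrt\delta)$ |
| Record the large overlaps | Two mean overlap matrices | Entropy $o(nd)$ |
| Pass to singular values | A law $\pi$ in (3.1) | Majorization; hypercontractivity |

## 4 Proof of the Formula

Put $x_j=k_j/\sqrt d$, $u_j=x_j/|x_j|$, and $y_j=v_j/\sqrt p$. Let $X,U,Y$ be the matrices with these rows, and let $\Omega=\operatorname{diag}(\omega_j)$. Table 1 summarizes the lower bound.

In Sections 4.2–4.5, we assume $n=o(d^{\ell+1})$ and fix a sequence of codes of rate $R$. Constants $C$ may depend on a Hermite degree $m$ and on the fixed parameters. Constants $C_\delta$ and terms $o(1)$ may also depend on a threshold $\delta\in(0,1)$.

### 4.1 Removing the Normalizer

Define

$$
F^\circ(q)=n^{-1/2}\sum_j\omega_j\sigma(u_j\cdot q)\,y_j .
$$

**Lemma 4.1 (Reduction to features).** *In both models, $\mathbb E\|F-F^\circ\|^2\to0$.*

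*Proof.* Put $e_j=\sigma(x_j\cdot q)$. Let $N=n^{-1}\sum_j\omega_je_j$ for attention and $N=1$ for (2.2). Averaging over the values gives

$$
\mathbb E\|F-F^\circ\|^2=\frac1n\sum_j\omega_j^2\,\mathbb E\big(e_j/N-\sigma(u_j\cdot q)\big)^2 .
$$

For $t^2<d$, we have $\mathbb Ee^{tx_j\cdot q}=(1-t^2/d)^{-d/2}$. Hence each fixed positive moment of $|e_j|$ is eventually bounded. The variable $u_j\cdot q$ is standard Gaussian, and $|x_j|\to1$ in probability. Therefore $e_j-\sigma(u_j\cdot q)\to0$ in $L^2$, with a law that does not depend on $j$.

For attention, $\mathbb E[N\mid q]=e^{\beta^2(|q|^2/d-1)/2}$ and $\operatorname{Var}(N\mid q)\le\omega_{\max}^2n^{-1}e^{2\beta^2|q|^2/d}$. Thus $N\to1$ in probability. Jensen's inequality gives $N^{-8}\le n^{-1}\sum_j\omega_je_j^{-8}$, whose expectation is eventually bounded. It follows that $1/N\to1$ in $L^4$, and Cauchy–Schwarz gives $\max_j\mathbb E[e_j^2(1/N-1)^2]\to0$. ∎

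By the triangle inequality, it suffices to prove both theorems for $F^\circ$.

### 4.2 Drawing Two Posterior Samples

Write $F^\circ=\sum_m\hat\sigma_mF_m$, where

$$
F_m(q)=n^{-1/2}\sum_j\omega_j\phi_m(u_j\cdot q)\,y_j .
$$

The function $F_m$ lies in the $m$th Wiener chaos of $\mathcal H$. These subspaces are deterministic and mutually orthogonal. For unit vectors $u,u'$, we have $\mathbb E_q[\phi_m(u\cdot q)\phi_m(u'\cdot q)]=(u\cdot u')^m$. In particular, $\mathbb E\|F_m\|^2=\bar\omega:=n^{-1}\sum_j\omega_j^2$.

Given $M$, draw an independent copy $Z'$ of $Z$ from its conditional law. Primes will refer to this copy. Both caches have the original Gaussian law, and $I(Z;Z')\le H(M)\le Rnd$.

The best decoder is $\mathbb E[F^\circ\mid M]$. Its distortion equals

$$
\sum_{m\ge0}\alpha_m(\bar\omega-g_m), \tag{4.1}
$$

where $0\le g_m\le\bar\omega$ and

$$
g_m=\mathbb E\big\|\mathbb E[F_m\mid M]\big\|^2
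=\frac1n\,\mathbb E\sum_{i,j}\omega_i\omega_j(u_i\cdot u_j')^m(y_i\cdot y_j'). \tag{4.2}
$$

We call these inner products *overlaps*. The task is to bound $g_m$ for $m>\ell$.

Call a cache *regular* if

$$
\max_{i,j}|x_i\cdot x_j-\mathbf 1_{i=j}|\le d^{-1/4},\qquad
\max_j\big||y_j|^2-1\big|\le d^{-1/4}.
$$

When $\ell=0$, also require $\|X\|_{\rm op},\|Y\|_{\rm op}\le2$. Since $n$ grows polynomially, Gaussian tail bounds and a union bound show that regularity fails with probability at most $e^{-c\sqrt d}$ for large $d$. By Cauchy–Schwarz, pairs with an irregular cache contribute $o(1)$ to (4.2), even if every summand is replaced by its absolute value.

### 4.3 Discarding the Small Overlaps

Fix $m\ge\max(2,\ell+1)$ and put $\psi(t)=\big(\max\{-\delta,\min\{t,\delta\}\}\big)^m$.

**Lemma 4.2 (Small overlaps).** *The sum*

$$
S=\frac1n\sum_{i,j}\omega_i\omega_j\,\psi(u_i\cdot u_j')\,(y_i\cdot y_j')
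$$

*satisfies $\limsup\mathbb E|S|\le C\sqrt\delta$.*

*Proof.* Define

$$
\Lambda=\sup_{|z|=1}\Big|\sum_j\omega_j\psi(z\cdot u_j')\,y_j'\Big| .
$$

This variable depends on one Gaussian cache, so its law does not depend on the code. Lemma B.1 gives $\limsup\mathbb E\Lambda^2\le C\delta$.

Put $T=\sqrt{np}\,S/(\omega_{\max}\Lambda)$, with $T=0$ if $\Lambda=0$. Under the product law of $Z$ and $Z'$, and conditionally on $(K,Z')$, the variable $T$ is centered Gaussian with variance at most one. Thus $e^{T^2/4}$ has mean at most $\sqrt2$ under that law. The entropy inequality (A.1) gives, under the actual joint law,

$$
\mathbb ET^2\le4I(Z;Z')+2\le4Rnd+2 .
$$

By Cauchy–Schwarz, $(\mathbb E|S|)^2\le\omega_{\max}^2\,\mathbb E\Lambda^2\,(4Rnd+2)/(np)$. The claim follows from $p\asymp d$. ∎

### 4.4 Recording the Large Overlaps

We define a finite-valued record $W$ of the pair $(Z,Z')$. If either cache is irregular, set $W=*$. Otherwise, $W$ contains:

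- the set $E=\{(i,j):|u_i\cdot u_j'|>\delta\}$;
- the numbers $x_i\cdot x_j'$ for $(i,j)\in E$, rounded to the nearest multiple of $1/d$;
- if $\ell=0$, the point nearest to $XX'^\top$ in a fixed minimal $\delta\sqrt n$-net of the Frobenius ball of radius $4\sqrt n$.

Set

$$
\Gamma_K=\mathbb E[XX'^\top\mid W],\qquad \Gamma_V=\mathbb E[YY'^\top\mid W].
$$

Let $\bar\Gamma_K$ and $\bar\Gamma_V$ be obtained by capping the singular values at one. Denote their singular values by $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$. The mean amount removed is

$$
\Xi=\frac1n\,\mathbb E\big[\|\Gamma_K-\bar\Gamma_K\|_*+\|\Gamma_V-\bar\Gamma_V\|_*\big].
$$

**Lemma 4.3 (Large overlaps).** *We have $H(W)=o(nd)$. For every $m>\ell$,*

$$
g_m\le\frac1n\,\mathbb E\sum_i\omega_i^2a_i^mb_i+C\sqrt\delta+C_\delta\Xi+o(1).
$$

*Proof.* Put $\Delta=\lceil2/\delta^2\rceil$. In a regular cache and for large $d$, any $\Delta$ normalized keys have a Gram matrix of norm less than two. Their squared inner products with a unit vector therefore sum to less than $2\le\Delta\delta^2$. Hence every row and column of $E$ has fewer than $\Delta$ elements.

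The first two parts of $W$ thus take $\exp(O_\delta(n\log d))$ values. The net has at most $(1+8/\delta)^{n^2}$ points and is used only when $n=o(d)$. This proves the entropy bound.

Suppose that $m\ge2$, and put $\chi(t)=t^m-\psi(t)$. This function vanishes on $[-\delta,\delta]$, is Lipschitz on $[-2,2]$, and satisfies $|\chi(t)|\le|t|^m$. By Lemma 4.2, it remains to bound the sum with $\chi$ on the event $W\ne*$.

On this event, all overlaps are bounded by two, and $|u_i\cdot u_j'-(\Gamma_K)_{ij}|\le2d^{-1/4}$ for $(i,j)\in E$. Consequently,

$$
\mathbb E\Big[\sum_{i,j}\omega_i\omega_j\chi(u_i\cdot u_j')(y_i\cdot y_j')\,\Big|\,W\Big]
=\sum_{(i,j)\in E}\omega_i\omega_j\chi\big((\Gamma_K)_{ij}\big)(\Gamma_V)_{ij}+o(n),
$$

uniformly in $W\ne*$. A matrix of signs supported on $E$ has operator norm at most $\Delta$, so $\sum_E|B_{ij}|\le\Delta\|B\|_*$ for every matrix $B$. Replacing $\Gamma_K,\Gamma_V$ by their capped versions therefore costs at most $C_\delta n\Xi$ in expectation. The resulting sum is at most

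$$
\sum_{i,j}\omega_i\omega_j|(\bar\Gamma_K)_{ij}|^m|(\bar\Gamma_V)_{ij}|\le\sum_i\omega_i^2a_i^mb_i,
$$

by Lemma B.2.

The case $m=1$ occurs only for $\ell=0$. Here $ng_1=\mathbb E\langle\Omega UU'^\top\Omega,YY'^\top\rangle_F$. On $W\ne*$, the net and regularity give

$$
\|UU'^\top-\Gamma_K\|_F\le(2\delta+o(1))\sqrt n,\qquad\|YY'^\top\|_F\le4\sqrt n .
$$

The conditional mean of the inner product is thus at most $\langle\Omega\Gamma_K\Omega,\Gamma_V\rangle_F+C\delta n+o(n)$. Both $\Gamma_K$ and $\Gamma_V$ have operator norm at most four on this event, so capping costs at most $Cn\Xi$ in expectation. The first inequality of Lemma B.2 completes the proof. ∎

### 4.5 Bounding the Information Cost

Conditioning on $W$ makes the two posterior samples dependent. The next lemma shows that this has no effect at the scale $nd$.

**Lemma 4.4 (Cost of overlaps).** *Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Let $X,X'$ be conditionally i.i.d. given a finite-valued $M$. Let $W$ be any finite-valued variable with $H(W)\le\epsilon^2nd$, where $0<\epsilon\le1$. Write $s_i$ for the singular values of $\mathbb E[XX'^\top\mid W]$, and put $a_i=\min(s_i,1)$. For every $0<\eta\le1$,*

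$$
\frac1n\,\mathbb E\sum_i(s_i-1)_+\le3\epsilon,\qquad
\frac1{2n}\,\mathbb E\sum_i\log\frac1{1+\eta-a_i}\le\frac{I(X;M)}{nd}+\frac{4\epsilon}\eta .
$$

*Proof.* Given any values of $M$ and $W$ of positive probability, the density of $(X,X')$ is bounded by a multiple of a Gaussian density. All entropies below are therefore finite.

Choose orthogonal matrices $O,O'$, depending only on $W$, such that $O\,\mathbb E[XX'^\top\mid W]\,O'^\top=\operatorname{diag}(s_i)$. Put $\xi=\sqrt d\,OX$ and $\xi'=\sqrt d\,O'X'$. For their rows, define

$$
\nu_i=\frac{\mathbb E[|\xi_i|^2\mid W]}d,\qquad
\nu_i'=\frac{\mathbb E[|\xi_i'|^2\mid W]}d,\qquad
\bar\nu_i=\frac{\nu_i+\nu_i'}2 .
$$

Then $\mathbb E[|\xi_i-\xi_i'|^2\mid W]=2d(\bar\nu_i-s_i)>0$.

We first show that the variances are close to one. The Gaussian maximum-entropy bound gives

$$
\frac{nd}2\log(2\pi e)-H(W)\le h(\xi\mid W)\le\frac d2\,\mathbb E\sum_i\log(2\pi e\nu_i).
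$$

Since $\mathbb E\sum_i\nu_i=n$, we obtain $n^{-1}\mathbb E\sum_i(\nu_i-1-\log\nu_i)\le2\epsilon^2$. Now use $\nu-1-\log\nu\ge(\sqrt\nu-1)^2$ and $|\nu-1|=|\sqrt\nu-1|(\sqrt\nu+1)$. Cauchy–Schwarz and the same argument for $\nu_i'$ yield

$$
\frac1n\,\mathbb E\sum_i|\bar\nu_i-1|\le2\sqrt2\,\epsilon\le3\epsilon. \tag{4.3}
$$

The first claim follows because $s_i\le\bar\nu_i$.

For the second claim, conditional independence given $M$ implies

$$
h(\xi,\xi'\mid M,W)\ge nd\log(2\pi e)-2I(X;M)-H(W),
$$

$$
I(\xi;\xi'\mid M,W)\le I(X;X',W\mid M)\le H(W).
$$

Put $r=\epsilon/2$ and $\theta_i=(\bar\nu_i-s_i)/(1-r)$. Divide row $i$ of both $\xi$ and $\xi'$ by $\sqrt{\theta_i}$, apply Lemma B.3 conditionally on $(M,W)$, and average. This gives

$$
h(\xi,\xi'\mid M,W)-d\,\mathbb E\sum_i\log\theta_i-\frac1rI(\xi;\xi'\mid M,W)\le nd\log(2\pi e).
$$

Combining the last three displays, we obtain

$$
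\frac1{2n}\,\mathbb E\sum_i\log\frac1{\bar\nu_i-s_i}
\le\frac{I(X;M)}{nd}+\frac{(1+1/r)\epsilon^2}2-\frac12\log(1-r)
\le\frac{I(X;M)}{nd}+2\epsilon .
$$

Finally, $\log(\bar\nu_i-s_i)\le\log(1+\eta-a_i)+|\bar\nu_i-1|/\eta$. Equation (4.3) completes the proof. ∎

### 4.6 Constructing the Code

**Lemma 4.5 (Achievability).** *If $\ell\ge0$ and $n/d^\ell\to\infty$, then $\limsup\mathcal D^{(d)}(R)\le D_\ell(R)$. For any $n\to\infty$, $\limsup\mathcal D^{(d)}_{\rm tok}(R)\le D_{-1}(R)$.*

*Proof.* Take an optimal $\pi$ in (3.1). Shrink $a$ and $b$ slightly, and round them down to a fine grid. At an arbitrarily small loss, we may assume that $(a,b)$ takes finitely many values in $[0,1)^2$ and that $\int\rho\,d\pi<R$.

Partition the range of $\omega$ into short intervals whose dividing points have $\mu$-measure zero. Within each interval, assign pairs $(a_j,b_j)$ to the tokens in the proportions prescribed by $\pi$. The average rate converges to $\int\rho\,d\pi$. The average objective is eventually as close to that of $\pi$ as we wish.

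*The polynomial summary.* The function $F_{\le\ell}=\sum_{m\le\ell}\hat\sigma_mF_m$ lies in a fixed space of dimension $p\binom{d+\ell}{\ell}=o(nd)$. Given the keys, it is centered Gaussian with second moment $\bar\omega\sum_{m\le\ell}\alpha_m$. Hence $\mathbb E\|F_{\le\ell}\|^4\le C$.

Store its nearest point in an $\epsilon$-net of the ball of radius $1/\epsilon$, or zero if it lies outside that ball. This costs $o(nd)$ nats and gives mean-square error $O(\epsilon^2)$. For $\ell=-1$, omit this step.

*The tokens.* The spherical cap $\{u:u\cdot e\ge\sqrt a\}$ has normalized measure $(1-a)^{d/2}e^{o(d)}$. Choose independent uniform points and adjoin their negatives. This yields a symmetric codebook of at most $(1-a)^{-d/2}e^{\epsilon d}$ unit vectors whose caps cover measure $1-o(1)$.

Store the codeword $\hat u_j$ nearest to $u_j$ at level $a_j$. Likewise, store the codeword $\hat y_j\in\mathbb R^p$ nearest to $y_j/|y_j|$ at level $b_j$. For small $\epsilon$ and large $d$, the total length is at most $Rnd$. By symmetry, $\mathbb E\hat y_j=0$, $u_j\cdot\hat u_j\ge0$, and $y_j\cdot\hat y_j\ge0$. The covering property gives

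$$
\liminf\mathbb E(u_j\cdot\hat u_j)^m\ge a_j^{m/2},\qquad
\liminf\mathbb E(y_j\cdot\hat y_j)\ge\sqrt{b_j}.
$$

*The decoder.* Add the stored polynomial to

$$
n^{-1/2}\sum_j\omega_j\sqrt{b_j}\,\Big[\sum_{m>\ell}\hat\sigma_ma_j^{m/2}\phi_m(\hat u_j\cdot q)\Big]\hat y_j. \tag{4.4}
$$

Tokens with $b_j=0$ do not appear in this sum and need not be stored. The errors of different tokens are independent and centered in $\mathcal H$, so their mean squares add. Token $j$ contributes $\omega_j^2/n$ times

$$
\sum_{m>\ell}\alpha_m\Big[1-2\sqrt{b_j}\,a_j^{m/2}\,\mathbb E(u_j\cdot\hat u_j)^m\,\mathbb E(y_j\cdot\hat y_j)+a_j^mb_j\Big]
\le\kappa_\ell(1)-\kappa_\ell(a_j)b_j+o(1).
$$

The inequality follows from Fatou's lemma and is uniform over the finitely many levels. The error of the polynomial summary is orthogonal to these errors. Summing over $j$ and letting the approximation parameters tend to zero proves the lemma. ∎

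### 4.7 Conclusion of the Proof

*Proof of Theorem 3.1.* Part 2 is Lemma 4.5. For part 1, pass to a subsequence along which the distortions (4.1) converge to their lower limit. Fix $\delta$ and an integer $L>\ell$.

Apply Lemma 4.4 to the keys and to the values, with the record $W$ of Section 4.4. Since $H(W)=o(nd)$, we may take $\epsilon\to0$. In particular, $\Xi\to0$.

Let $\pi_d$ be the law of $(\omega_J,a_J,b_J)$ for an independent uniform index $J$. Along a further subsequence, $\pi_d\Rightarrow\pi$, and $\pi$ has first marginal $\mu$. Independence of $X$ and $Y$ gives $I(X;M)+I(Y;M)\le I(Z;M)\le Rnd$. Lemma 4.4 therefore yields

$$
\int\Big[\frac12\log\frac1{1+\eta-a}+\frac\gamma2\log\frac1{1+\eta-b}\Big]d\pi\le R .
$$

By monotone convergence as $\eta\downarrow0$, the law $\pi$ is feasible in (3.1).

Keep only the terms $\ell<m\le L$ in (4.1). By Lemma 4.3, the limiting distortion is at least

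$$
\sum_{\ell<m\le L}\alpha_m\int\omega^2(1-a^mb)\,d\pi-C_L\sqrt\delta
\;\ge\;D_\ell(R)-\omega_{\max}^2\sum_{m>L}\alpha_m-C_L\sqrt\delta .
$$

Let $\delta\downarrow0$ and then $L\to\infty$. ∎

## 5 Eviction and Bit Allocation

We now evaluate (3.1). Sections 5.1 and 5.2 concern softmax attention, and Appendix C contains the proofs.

### 5.1 The Eviction Threshold

Fix $\ell\ge0$, write $\kappa=\kappa_\ell$, and put

$$
\lambda_c=\max_{0<a,b<1}\frac{\kappa(a)b}{\rho(a,b)} .
$$

For $0<t\le\lambda_c$, let $a(t)$ be the larger root in $(0,1)$ of

$$
\frac\gamma{\kappa(a)}+\frac1{(1-a)\kappa'(a)}=\frac2t,
\qquad\text{and put}\qquad b(t)=1-\frac{\gamma t}{2\kappa(a(t))}. \tag{5.1}
$$

The critical rate is $R_c=\rho(a(\lambda_c),b(\lambda_c))>0$.

**Corollary 5.1.** *For each $R>0$, there is $\lambda>0$ such that every minimizer of (3.1) has the following form. Tokens with $\lambda_c\omega^2<\lambda$ are evicted, meaning $a=b=0$. Tokens with $\lambda_c\omega^2>\lambda$ receive $(a(t),b(t))$ at $t=\lambda/\omega^2$. Tokens at equality receive one of these two allocations.*

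*Every retained token has rate at least $R_c$ and satisfies*

$$
\frac a{1-a}=\gamma\,\frac{a\kappa'(a)}{\kappa(a)}\,\frac b{1-b}>\gamma(\ell+1)\frac b{1-b}. \tag{5.2}
$$

*For equal weights and $R\le R_c$, the optimum retains a fraction $R/R_c$ of the tokens, and $D_\ell(R)=\kappa(1)-\lambda_cR$.*

The allocation thus jumps from zero to $R_c$ as importance increases. In classical reverse water-filling it rises continuously from zero. Equation (5.2) relates the signal-to-noise ratios of keys and values through the mean Hermite degree of the component recovered from the token.

### 5.2 The Gain from Joint Encoding

**Corollary 5.2.** *Let the weights be equal, let $\gamma=1$, and let $B=R/(2\log2)$ be the number of bits per entry. For every $\ell\ge-1$,*

$$
D_\ell(R)\sim A_\ell\,4^{-B}\quad\text{as }B\to\infty,\qquad A_\ell=2\sqrt{\kappa_\ell(1)\kappa_\ell'(1)} .
$$

By Theorems 3.1 and 3.2, joint encoding saves $\frac12\log_2(A_{-1}/A_\ell)$ bits per entry at high rate. Table 2 evaluates this saving and the eviction threshold.

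The two classes also differ as $R\downarrow0$. The relative error $D_\ell(R)/e^{\beta^2}$ tends to $\mathbb P\{\operatorname{Poisson}(\beta^2)>\ell\}$, whereas the relative error of tokenwise codes tends to one.

**Table 2.** Rounded values of the limiting formulas for $\beta=\gamma=1$ and equal weights.

| Codes and context length | $\ell$ | Bits per key / value entry at $R_c$ | $A_\ell$ | High-rate saving (bits per entry) |
|---|---|---|---|---|
| Tokenwise, any length | $-1$ | – | 5.44 | 0 |
| Arbitrary, $1\ll n\ll d$ | 0 | 1.25 / 1.03 | 4.32 | 0.17 |
| Arbitrary, $d\ll n\ll d^2$ | 1 | 1.67 / 1.15 | 2.22 | 0.65 |
| Arbitrary, $d^2\ll n\ll d^3$ | 2 | 1.98 / 1.22 | 0.79 | 1.39 |

### 5.3 Two-Layer Networks

For (2.2), Theorem 3.1 answers the question of Gao et al. (2019) for Gaussian two-layer networks in the stated regimes, with an unrestricted decoder. It covers ReLU and the other usual activations, and eviction becomes the pruning of neurons.

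For $\sigma(t)=t$, equal weights, $\gamma=1$, and $n\ll d$, formula (3.1) is the lower convex envelope of $2\cdot4^{-B}-16^{-B}$. This is the function found by Ordentlich and Polyanskiy (2024). In this regime, their bound therefore remains valid when one encoder sees both factors.

## 6 Discussion

### 6.1 Implications for Cache Design

Within the Gaussian model, each of the three standard methods has a distinct role. The polynomial summary is a sum over all tokens, as in linear attention, and stores the low degrees. Quantized tokens store the high degrees. Eviction prevents a small budget from being spread too thinly. Merging tokens or learning a synthetic cache cannot improve on this combination in the limit.

The decoder also matters. For attention, the bracket in (4.4) is $\exp(\beta\sqrt{a_j}\,\hat u_j\cdot q-\beta^2a_j/2)$ with its low degrees removed. A unit-norm quantized key is thus read at the reduced inverse temperature $\beta\sqrt{a_j}$.

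### 6.2 Extensions

When $n\asymp d^k$ for an integer $k\ge1$, Theorem 3.1 places all limit points of the distortion between $D_k(R)$ and $D_{k-1}(R)$. We do not determine the limit there. The degree-$k$ summary then has order $nd$ coefficients and competes with the tokens for bits.

Our model has independent isotropic tokens and queries, and a fixed temperature. Correlated caches and sharply peaked attention require further analysis. The code uses exponentially large codebooks, and we make no claim about its running time.

## 7 Conclusion

We determined the rate–distortion function of a Gaussian key–value cache between consecutive polynomial scales. A polynomial summary, eviction, and quantization together attain a lower bound that holds for all codes. The formula gives an exact benchmark for compressing attention heads and random two-layer networks.

## Appendix A Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $\ell^r$ norm. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The relation $f\ll g$ means $f/g\to0$, and $\Rightarrow$ denotes weak convergence.

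Logarithms are natural unless a base is shown. The symbols $H$, $h$, and $I$ denote Shannon entropy, differential entropy, and mutual information. We use the Donsker–Varadhan inequality

$$
\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{A.1}
$$

For a bounded set $\mathcal S$, put $\operatorname{rad}(\mathcal S)=\sup_{s\in\mathcal S}|s|$ and $w(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}g\cdot s$, where $g$ is standard Gaussian.

## Appendix B Estimates for the Lower Bound

### B.1 A Uniform Bound for Truncated Features

For a matrix $G$ with i.i.d. standard Gaussian entries, Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that

$$
\mathbb E\sup_{s\in\mathcal S,\,t\in\mathcal T}s^\top Gt\le C\big[w(\mathcal S)\operatorname{rad}(\mathcal T)+w(\mathcal T)\operatorname{rad}(\mathcal S)\big]. \tag{B.1}
$$

By the Sudakov–Fernique inequality (ibid., Theorem 7.2.11), an $L$-Lipschitz image of the unit sphere of $\mathbb R^d$ has width at most $L\sqrt d$.

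**Lemma B.1.** *In the setting of Lemma 4.2, $\limsup\mathbb E\Lambda^2\le C\delta$.*

*Proof.* We drop the primes. Put $r=2m$ and $\zeta=n^{1/r}/\sqrt d$. Since $m\ge\ell+1$, we have $\zeta\to0$. Define

$$
Q_\delta=\sup_{|z|=1}\Big(\sum_j\min\{|z\cdot u_j|,\delta\}^r\Big)^{1/r}.
$$

Then $Q_\delta\le Q_1$, and $\|Uz\|_r\le Q_1|z|$ for every $z$.

We first bound these quantities. Consider the norm

$$
\|t\|_{\rm mix}=\min\{|t'|+\|t''\|_r/\zeta:\ t=t'+t''\}.
$$

Its dual unit ball has radius at most one and width $\mathbb E\|g\|_{\rm mix}\le Cn^{1/r}/\zeta=C\sqrt d$. By (B.1), $\mathbb E\sup_{|z|=1}\|Xz\|_{\rm mix}\le C$. The supremum is $1$-Lipschitz in $X$ for the Frobenius norm. By Gaussian concentration, it is at most $C+1$ outside an event of probability $e^{-d/2}$.

Suppose that this bound holds and that the cache is regular. For each unit $z$, write $Xz=t'+t''$ with $|t'|\le C$ and $\|t''\|_r\le C\zeta$. Then

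$$
\min\{|z\cdot u_j|,\delta\}\le2\min\{|t_j'|,\delta\}+2|t_j''|,\qquad
\sum_j\min\{|t_j'|,\delta\}^r\le\delta^{r-2}|t'|^2 .
$$

It follows that

$$
Q_\delta\le C(\delta^{1-1/m}+\zeta),\qquad Q_1\le C. \tag{B.2}
$$

Now condition on arbitrary keys, and set $\Psi(z)=(\omega_j\psi(z\cdot u_j))_j$ for $|z|=1$. We have $|\Psi(z)|\le\omega_{\max}Q_\delta^m$ and

$$
|\psi(s)-\psi(t)|\le m\big(\min\{|s|,\delta\}^{m-1}+\min\{|t|,\delta\}^{m-1}\big)|s-t| .
$$

Hölder's inequality, with $1/2=(m-1)/r+1/r$, shows that $\Psi$ is Lipschitz with constant $2m\omega_{\max}Q_\delta^{m-1}Q_1$.

Since $\Lambda=\sup_{|z|=|e|=1}\Psi(z)^\top Ye$ and $p\asymp d$, inequality (B.1) gives $\mathbb E[\Lambda\mid K]\le CQ_\delta^{m-1}Q_1$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\Lambda\mid K)\le\omega_{\max}^2Q_\delta^{2m}/p$. Therefore

$$
\mathbb E[\Lambda^2\mid K]\le CQ_\delta^{2m-2}Q_1^2 .
$$

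The right side is always at most $Cn$, so the event on which (B.2) fails contributes $o(1)$. We conclude that $\limsup\mathbb E\Lambda^2\le C\delta^{2(m-1)^2/m}\le C\delta$, because $m\ge2$. ∎

### B.2 Singular-Value Inequalities

**Lemma B.2.** *Let $P,Q$ be $n\times n$ matrices with nonincreasing singular values $(a_i)$ and $(b_i)$. Then*

$$
\langle\Omega P\Omega,Q\rangle_F\le\sum_i\omega_i^2a_ib_i,
$$

*and, for $m\ge2$,*

$$
\sum_{i,j}\omega_i\omega_j|P_{ij}|^m|Q_{ij}|\le\sum_i\omega_i^2a_i^mb_i .
$$

*Proof.* The nuclear norm of a matrix product is at most the sum of the termwise products of the ordered singular values of its factors (Horn and Johnson, 1991, Section 3.3). Applying this to $\Omega P\Omega Q^\top$ proves the first inequality.

For the second, put $P_L=(PP^\top)^{1/2}$ and $P_R=(P^\top P)^{1/2}$, and define $Q_L,Q_R$ in the same way. The singular-value decomposition and Cauchy–Schwarz give $|Q_{ij}|^2\le(Q_L)_{ii}(Q_R)_{jj}$. Hence

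$$
2\omega_i\omega_j|Q_{ij}|\le\omega_i^2(Q_L)_{ii}+\omega_j^2(Q_R)_{jj}.
$$

Since $m\ge2$, monotonicity of norms and Jensen's inequality give

$$
\sum_j|P_{ij}|^m\le\big((P_L^2)_{ii}\big)^{m/2}\le(P_L^m)_{ii}.
$$

The same bound holds for columns with $P_R$. The sum in question is therefore at most

$$
\frac12\sum_i\omega_i^2\big[(P_L^m)_{ii}(Q_L)_{ii}+(P_R^m)_{ii}(Q_R)_{ii}\big].
$$

By the theorems of Schur and Birkhoff, the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. The rearrangement inequality for three nonnegative sequences now bounds each of the two sums by $\sum_i\omega_i^2a_i^mb_i$. ∎

### B.3 An Entropy Inequality

**Lemma B.3.** *Let $\xi,\xi'\in\mathbb R^k$ have finite second moments and finite joint and marginal differential entropies. For $0<r<1$,*

$$
h(\xi,\xi')-\frac1rI(\xi;\xi')\le k\log(2\pi)+\frac{\mathbb E|\xi-\xi'|^2}{2(1-r)} .
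$$

*Proof.* Let $G$ be the standard Gaussian law on $\mathbb R^k$. Let $G_r$ be the Gaussian law of a pair with marginals $G$ and cross-covariance $rI_k$. Nelson's (1973) inequality states that, for $f,g\ge0$,

$$
\int f(x)g(x')\,dG_r\le\|f\|_{L^{1+r}(G)}\|g\|_{L^{1+r}(G)} .
$$

Write $P$ for the law of $(\xi,\xi')$ and $P_1,P_2$ for its marginals. Take $f^{1+r}=dP_1/dG$ and $g^{1+r}=dP_2/dG$. Applying (A.1) to $\log f+\log g$ gives

$$
\operatorname{KL}(P_1\|G)+\operatorname{KL}(P_2\|G)\le(1+r)\operatorname{KL}(P\|G_r).
$$

Insert the Gaussian densities and use $h(\xi)+h(\xi')=h(\xi,\xi')+I(\xi;\xi')$. The result is

$$
r\,h(\xi,\xi')-I(\xi;\xi')\le rk\log(2\pi)+\frac{(1+r)k}2\log(1-r^2)+\frac{r\,\mathbb E|\xi-\xi'|^2}{2(1-r)} .
$$

Drop the middle term on the right, which is negative, and divide by $r$. ∎

### B.4 Tokenwise Codes

*Proof of Theorem 3.2.* Lemma 4.5 gives the upper bound. For a tokenwise code, the triples consisting of token $j$, its message $M_j$, and its posterior copy are independent over $j$. The terms $i\ne j$ in (4.2) therefore vanish.

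Let $W_j\in[-1,1]$ be $u_j\cdot u_j'$ rounded to the nearest multiple of $1/d$, so that $H(W_j)\le\log(2d+1)$. Put

$$
P_j=\mathbb E[x_j\cdot x_j'\mid W_j],\qquad Q_j=\mathbb E[y_j\cdot y_j'\mid W_j],
$$

and set $a_j=\min(|P_j|,1)$ and $b_j=\min(|Q_j|,1)$. Uniformly in $j$,

$$
\mathbb E\big||W_j|-a_j\big|\le\mathbb E|W_j-P_j|\le d^{-1}+\mathbb E\big||x_j||x_j'|-1\big|=o(1).
$$

Lemma 4.4 with $n=1$ gives $\mathbb E(|Q_j|-1)_+=o(1)$, also uniformly. For each fixed $m\ge0$, it follows that

$$
\mathbb E[(u_j\cdot u_j')^m(y_j\cdot y_j')]=\mathbb E[W_j^mQ_j]+o(1)\le\mathbb E[a_j^mb_j]+o(1).
$$

Apply the second bound of Lemma 4.4 to each key and each value, and sum using $\sum_jH(M_j)=H(M)\le Rnd$. As in Section 4.7, every weak limit of the law of $(\omega_J,a_J,b_J)$ is feasible in (3.1). Keeping the terms $0\le m\le L$ in (4.1) and letting $L\to\infty$ gives the lower bound $D_{-1}(R)$. ∎

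## Appendix C Solving the Variational Problem

### C.1 The Optimal Allocation

*Proof of Corollary 5.1.* For $t>0$, put $J_t(a,b)=\kappa(a)b-t\rho(a,b)$. We have $\kappa(a)b\le\kappa(1)ab$ and $\rho(a,b)\ge(a+\gamma b)/2$. The ratio defining $\lambda_c$ thus tends to zero at the boundary of the square, so its maximum is attained.

For $t>\lambda_c$, the origin is the only maximizer of $J_t$. For $t<\lambda_c$, every maximizer is interior. At $t=\lambda_c$, the maximizers are the origin and at least one interior point.

We next show that the interior maximizer is unique. Maximizing over $b$ gives $b=(1-\gamma t/(2\kappa(a)))_+$. On the interval where this is positive,

$$
\frac d{da}\max_bJ_t(a,b)=\frac{t\kappa'(a)}2\Big[\frac2t-\Theta(a)\Big],
$$

where $\Theta$ is the left side of the first equation in (5.1).

The function $\kappa_{-1}(a)=e^{\beta^2a}$ is log-concave, and $\kappa_\ell(a)=\beta^2\int_0^a\kappa_{\ell-1}$. Integration preserves log-concavity, so $\kappa$ and $\kappa'$ are log-concave. Hence $\Theta$ is strictly convex, and it diverges at both endpoints. The only possible interior local maximum is therefore at the larger root of $\Theta=2/t$, which proves (5.1).

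As $t$ decreases to zero, $a(t)$ and $b(t)$ increase continuously to one. In particular, their rate is at least $R_c$. Dividing the two stationarity equations gives the identity in (5.2). The inequality holds because $a\kappa'/\kappa$ is an average, with positive weights, of all integers $m\ge\ell+1$.

Finally, allocate to each $\omega$ a maximizer of $\omega^2\kappa(a)b-\lambda\rho(a,b)$. The total rate decreases from infinity to zero as $\lambda$ increases. It jumps only when $\mu$ has an atom at $\lambda_c\omega^2=\lambda$, and splitting that atom fills the jump. Some such allocation therefore has rate exactly $R$.

This allocation maximizes the integral of the Lagrangian and makes the constraint tight. It is consequently optimal in (3.1), and every other optimum is supported on the same pointwise maximizers. For equal weights and $R\le R_c$, take $\lambda=\lambda_c$. ∎

### C.2 The High-Rate Limit

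*Proof of Corollary 5.2.* Put $f(a,b)=\kappa_\ell(1)-\kappa_\ell(a)b$. For $\gamma=1$, we have $e^{-\rho}=\sqrt{(1-a)(1-b)}$. As $(a,b)\to(1,1)$,

$$
f(a,b)\sim\kappa_\ell'(1)(1-a)+\kappa_\ell(1)(1-b)\ge A_\ell e^{-\rho(a,b)},
$$

with equality when the two summands agree. A point mass with this property and rate $R$ gives the upper bound.

Fix $\epsilon\in(0,1)$. We have $f\ge(1-\epsilon)A_\ell e^{-\rho}$ in a neighborhood of $(1,1)$. Outside it, $f\ge c_\epsilon A_\ell\ge c_\epsilon A_\ell e^{-\rho}$ for some $c_\epsilon\in(0,1)$. Since $D_\ell(R)\to0$, an optimal law gives this exterior region mass $\tau\to0$. Jensen's inequality then yields

$$
D_\ell(R)\ge(1-\epsilon)\,c_\epsilon^{\tau}A_\ell e^{-R}.
$$

Let $R\to\infty$ and then $\epsilon\downarrow0$, and use $e^{-R}=4^{-B}$. ∎
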